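# A Determinant Threshold for Mean-Covariance Steering of a Class of Nonlinear Stochastic Systems with Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the mean-covariance steering problem for a class of polynomial stochastic systems with additive noise and a delayed, unconstrained input. The drift must satisfy a one-sided growth bound, its leading part must satisfy a controllability condition and an irreducibility condition, and the horizon must exceed twice the delay. For linear systems, the delay is known to bound the covariance from below in the matrix order. For our systems, when the drift has constant divergence, a single scalar obstruction remains: a positive definite covariance is reachable, with any mean, if and only if its determinant exceeds an explicit number. If moreover the noise is nondegenerate, the approximately reachable laws are exactly those majorized by one Gaussian. The threshold disappears if the noise is degenerate, and also for two families of drifts with nonconstant divergence. The results cover a rigid body with two torques, and arbitrarily small cubic perturbations of any time-invariant linear system with at least two states and a nonzero input matrix.

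## I. Introduction

A controller acting on a noisy plant has to place the state and also limit its dispersion. Covariance steering formalizes this task by prescribing the terminal mean and covariance. For controllable linear systems without delay, every positive definite covariance can be prescribed [1].

An input delay $h$ changes the answer, since no feedback can react to the last $h$ units of noise. Velho, Bonalli, Auriol and Boussaada [2] quantified this through the Artstein transform. For a drift $Ax$ and a noise covariance $\Gamma$, the terminal covariance dominates
$$\Sigma_{\min}=\int_0^h e^{As}\Gamma e^{A^Ts}\,ds,$$
and under controllability every strictly larger matrix is reachable. Related bounds for linear systems actuated through transport equations appear in [3].

For nonlinear plants, delayed information leads to dynamic programming on a space of measures [4], and recent work on moment steering stops short of characterizing the reachable moments, even without delay [5]. To our knowledge, the nonlinear counterpart of $\Sigma_{\min}$ has not been identified. Linearization cannot provide it. The argument of [2] rests on the fact that a deterministic input leaves the covariance unchanged, and this fails for nonlinear drifts.

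We identify the threshold for the systems of Assumption 1 below, in three steps.

1. For drifts of constant divergence, we show that deterministic inputs can perform volume-preserving rearrangements of the state space in arbitrarily short time, despite the noise and with convergence of all moments (Theorem 12).
2. If $\operatorname{div}f\equiv na$ in dimension $n$, we prove that a positive definite $\Sigma_T$ is exactly reachable, with any mean, if and only if
$$\det\Sigma_T>\Big(\int_0^h e^{2as}ds\Big)^n\det\Gamma .$$
We also determine the closure of the set of reachable laws (Theorem 16). For homogeneous drifts and nondegenerate noise, our irreducibility condition is necessary for this criterion (Proposition 17).
3. We prove that there is no threshold if the leading part of the drift is strictly dissipative, or has even degree and nonzero divergence (Theorem 18). This completes the answer for all quadratic systems satisfying Assumption 1.

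The lower bound is an application of a comparison theorem of Hess-Childs, Raquépas and Rowan [6]. Our main contribution is the converse, with finitely many delayed inputs.

The closest controllability results are deterministic. Agrachev and Kazandjian [7] approximate volume-preserving diffeomorphisms of two- and three-dimensional tori, with full actuation and in unrestricted time. Beauchard and Pozzoli [8] give small-time criteria for locally uniform approximation. Here we must also prevent the inputs from amplifying the noise, and control the tails that enter the covariance. We use the scaling and saturation method of [9], [10]. The role of the divergence recalls the trace condition of vibrational control [11], and majorization has described reachable sets of open quantum systems [12].

Section II sets up the problem and Section III proves the lower bound. Section IV constructs the open-loop inputs. Section V adds delayed feedback and proves the main theorems. Section VI gives examples.

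## II. Problem formulation

### A. Notations

Let $W$ be a standard Brownian motion, of any finite dimension, relative to a filtration $(\mathcal F_t)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The space $\mathcal L=\bigcap_{p<\infty}L^p(\Omega;\mathbb R^n)$ carries the metrizable topology of convergence in every $L^p$. A random vector $\xi$ is *light-tailed* if $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$.

The covariance of $X(t)$ is $\Sigma_X(t)$, and $\mathcal S_n^{++}$ is the set of positive definite matrices. The set $\mathcal P_2$ of laws with finite second moment carries the Wasserstein distance $\mathcal W_2$.

A law $\mu$ is *majorized* by $\nu$, written $\mu\prec\nu$, if
$$\sup_{\operatorname{vol}E=\alpha}\mu(E)\le\sup_{\operatorname{vol}E=\alpha}\nu(E)\qquad\text{for all }\alpha\ge0 .$$
For a nondegenerate Gaussian $\nu$, the set of such $\mu$ is stable under mixtures. It is also weakly closed, as one sees by testing on open sets.

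### B. Control system and assumptions

We consider, in $\mathbb R^n$,
$$dX(t)=\big(f(X(t))+BU(t-h)\big)dt+\sigma\,dW_t, \tag{1}$$
with $X(0)$ deterministic, $h>0$, and $U=0$ on $[-h,0)$. The matrices $B$ and $\sigma$ are constant, and $\Gamma=\sigma\sigma^T$. The admissible set $\mathcal U$ consists of the square integrable progressively measurable controls. We call $v(t)=U(t-h)$ the *input*.

**Assumption 1.** We have $n\ge2$ and a horizon $T>2h$. The drift $f$ is a polynomial of degree $d\ge2$, with leading homogeneous part $f_d$, and:

- **(A1)** $x\cdot f(x)\le C(1+|x|^2)$ for some $C$.
- **(A2)** Let $V_0=\operatorname{Im}B$, and let $V_{k+1}$ be the largest linear subspace of the closed convex cone generated by $V_k\cup f_d(V_k)$. Then $V_k=\mathbb R^n$ for some $k$.
- **(A3)** The Jacobians $Df_d(b)$, $b\in\mathbb R^n$, have no common invariant subspace except $\{0\}$ and $\mathbb R^n$.

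Condition (A1) prevents explosion and implies $x\cdot f_d(x)\le0$. Condition (A2) is of Jurdjevic–Kupka type [9]. Condition (A3) says that no nontrivial linear projection of $\dot x=f_d(x)$ obeys a closed equation. The inequality $T>2h$ lets the input act throughout the last delay interval.

When $\operatorname{div}f\equiv na$ is constant, we set
$$\theta=\int_0^he^{2as}ds,\qquad \gamma=\mathcal N(0,\theta\Gamma).$$

Put $\langle x\rangle=(1+|x|^2)^{1/2}$. Itô's formula and (A1) give
$$d\langle X\rangle\le(K\langle X\rangle+|Bv|)\,dt+\langle X\rangle^{-1}X^T\sigma\,dW$$
for some $K\geq 0$. Hence, simultaneously for all $r\le t\le T$,
$$\langle X(t)\rangle\le C\Big(\langle X(r)\rangle+\int_r^t|Bv|\,ds+M^*\Big). \tag{2}$$
Here $M^*$ is the maximal modulus of the martingale $\int e^{-Ks}\langle X\rangle^{-1}X^T\sigma\,dW$. Its integrand is bounded, so $M^*$ has Gaussian tail bounds depending only on $\sigma$ and $T$.

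Solutions are therefore global and square integrable, and bounded inputs preserve $\mathcal L$ and light tails. For a fixed bounded input, *the final state depends continuously on the initial state in $\mathcal L$*. Indeed, Gronwall's lemma near the limiting path gives convergence in probability, and (2) bounds all moments.

### C. System reduction

We reduce the construction of controls to the composition of maps that can be realized almost instantly. The first definition is a stochastic version of the small-time approximately reachable maps of [8]. Let $\Phi_{s,t}\xi$ be the state at time $t$ obtained from $X(s)=\xi$ with zero input.

**Definition 2.** Let $\xi\in\mathcal L$ be independent of the subsequent noise. A Borel map $F$ is *fast at $\xi$* if there are bounded deterministic inputs, of durations tending to zero, whose final states from $\xi$ converge to $F(\xi)$ in $\mathcal L$. This depends only on the law of $\xi$.

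We denote by $\mathcal G$ the set of polynomial maps that are fast at every $\xi\in\mathcal L$. We denote by $\mathcal H$ the set of maps of at most linear growth that are fast at every light-tailed $\xi$.

**Definition 3.** Let $h\le s<t\le T$, and let $\xi\in\mathcal L$ be $\mathcal F_s$-measurable. We write $(s,\xi)\leadsto(t,\zeta)$ if $\zeta$ is a limit in $\mathcal L$ of states $X(t)$ obtained from $X(s)=\xi$ with bounded inputs that are progressively measurable for $(\mathcal F_{r-h})_r$.

**Lemma 4.** *Under (A1), the following rules hold.*

(a) *If each $F_k$ is fast at $\xi$ and $F_k(\xi)\to F(\xi)$ in $\mathcal L$, then $F$ is fast at $\xi$. The sets $\mathcal G$ and $\mathcal H$ are semigroups.*

(b) *If $g_k,g_k'\in\mathcal G$, $\tau_k\to0$ and $g_k'\Phi_{0,\tau_k}g_k(\xi)\to F(\xi)$ in $\mathcal L$, then $F$ is fast at $\xi$.*

(c) *If $F$ is fast at $\xi$, then $(s,\xi)\leadsto(t,\Phi_{s,t}F(\xi))$.*

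(d) *The relation $\leadsto$ is transitive and closed in its final variable. If $(s,\xi)\leadsto(t,\zeta_j)$ and $(E_j)$ is a finite partition in $\mathcal F_{s-h}$, then $(s,\xi)\leadsto(t,\sum_j\mathbf 1_{E_j}\zeta_j)$.*

*Proof.* The closure statements follow by a diagonal argument. To concatenate inputs, fix the last one first. By continuity of its final state, it suffices to make the preceding ones accurate enough. This proves the semigroup property, (b), and transitivity. For the partition rule, use the $j$th input on $E_j$.

For (c), apply an input realizing $F$ on $[s,s+\tau_k]$, followed by zero. At time $s+\tau_k$, both this solution and $\Phi_{s,s+\tau_k}F(\xi)$ tend to $F(\xi)$. Afterwards they solve the same equation, so Gronwall's lemma and (2) apply again. ∎

In particular, $\mathcal G$ is closed under coefficientwise limits of bounded degree.

## III. Covariance steering: a lower bound

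Write $\gamma_r=\mathcal N(0,rI)$. We use the following result, normalized for a standard Brownian motion $\beta$.

**Theorem 5** ([6, Theorem 1.7]). *Let $dY=b(r,Y)dr+d\beta$, where $b$ is bounded, measurable and divergence-free in space. Suppose that $\operatorname{Law}Y(0)\prec\nu$, where $\nu$ is $\delta_0$ or has a symmetric decreasing density. Then $\operatorname{Law}Y(r)\prec\nu*\gamma_r$.*

The theorem extends to nonexploding equations whose drift is a divergence-free polynomial with coefficients continuous in time. For $n=1$ such a drift is bounded. For $n\ge2$, write $b_i=\sum_j\partial_j\psi_{ij}$ with $\psi$ antisymmetric, and cut off $\psi$ smoothly outside larger and larger balls. The resulting laws converge in total variation.

If $\mu\in\mathcal P_2$ has covariance $\Sigma$ and is majorized by a symmetric decreasing density $\nu$, then
$$n(\det\Sigma)^{1/n}\ge\int|y|^2d\nu . \tag{3}$$
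Indeed, a volume-preserving affine map centers $\mu$ and turns its covariance into $(\det\Sigma)^{1/n}I$. The image gives no more mass than $\nu$ to any centered ball.

**Lemma 6.** *Let $n\ge1$, and let $f$ be any polynomial satisfying (A1) with $\operatorname{div}f\equiv na$. Let $\Gamma$ be invertible. For all $U\in\mathcal U$ and $t\in[h,T]$,*
$$\operatorname{Law}X(t)\prec\gamma,\qquad \det\Sigma_X(t)\ge\theta^n\det\Gamma .$$

*Proof.* A linear change of variables gives $\Gamma=I$. Condition on $\mathcal F_{t-h}$ and shift $[t-h,t]$ to $[0,h]$. The initial state $x$ and the entire input $v$ become deterministic, while the noise remains Brownian.

Set $\tilde f(y)=f(y)-ay$, and let $\dot z=az+Bv$ with $z(0)=x$. In the time $r=\int_0^se^{-2au}du$, the process $Y=e^{-as}(X-z)$ solves
$$dY=b(r,Y)dr+d\beta,\qquad Y(0)=0,\qquad b(r,y)=e^{as}\tilde f(e^{as}y+z(s)), \tag{4}$$
up to time $\bar r=e^{-2ah}\theta$. This drift is divergence-free. By Theorem 5, the conditional law of $X(t)$ is majorized by $\gamma$. Take the mixture of the conditional laws and apply (3). ∎

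**Lemma 7.** *If in addition $f$ is not affine and $T>2h$, then $\det\Sigma_X(T)>\theta^n\det\Gamma$.*

*Proof.* Keep the setting of (4) with $t=T$. Let $\rho_r$ be the density of $Y(r)$ and $\rho_r^*$ its symmetric decreasing rearrangement. For $0<r<\bar r$, Theorem 5 gives $\rho_r\prec\gamma_r$ and $\rho_{\bar r}\prec\rho_r^**\gamma_{\bar r-r}$. By (3),
$$n(\det\Sigma_Y(\bar r))^{1/n}\ge\int|y|^2\rho_r^*\,dy+n(\bar r-r)\ge n\bar r .$$
Suppose the two ends are equal. Since $\rho_r^*$ gives no more mass than $\gamma_r$ to centered balls, we get $\rho_r^*=\gamma_r$ for all these $r$.

Start the truncated equations from $\rho_{r_1}$. Their energy identity and lower semicontinuity give, for $0<r_1<r_2<\bar r$,
$$\int_{r_1}^{r_2}\|\nabla\rho_r\|_{L^2}^2dr\le\|\rho_{r_1}\|_{L^2}^2-\|\rho_{r_2}\|_{L^2}^2=\int_{r_1}^{r_2}\|\nabla\gamma_r\|_{L^2}^2dr .$$
For $\|u\|_{L^2}=1$, the logarithmic Sobolev inequality reads
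$$\int u^2\log u^2\le\frac n2\log\Big(\frac{2}{\pi en}\int|\nabla u|^2\Big),$$
with equality exactly for isotropic Gaussians [13]. Applied to $\rho_r/\|\rho_r\|_{L^2}$, it gives $\|\nabla\rho_r\|_{L^2}\ge\|\nabla\gamma_r\|_{L^2}$. Equality thus holds for almost every $r$. By weak continuity, $\rho_r=\gamma_r(\cdot-m(r))$ for all $r$, where $m(r)=\mathbb EY(r)$ is $C^1$.

The Fokker–Planck equation now reduces to
$$(b(r,y)-\dot m(r))\cdot(y-m(r))=0\qquad\text{for all }y.$$
Hence $D_yb(r,m(r))$ is skew-symmetric. Letting $r\to0$ shows that $D\tilde f(x)$ is skew-symmetric.

A field whose Jacobian is everywhere skew-symmetric is affine. So the possible points $x$ lie in a proper algebraic set. By Lemma 6, $X(T-h)$ has a density and almost surely avoids this set. The conditional covariance $\Sigma^c$ of $X(T)$ therefore satisfies $\det\Sigma^c>\theta^n$ almost surely. We conclude because $\Sigma_X(T)\succeq\mathbb E\Sigma^c$ and $\det^{1/n}$ is monotone and concave. ∎

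## IV. Covariance steering: open-loop controls

### A. Affine maps

The next lemma handles the noise and the tails in our scaling limits.

**Lemma 8.** *Let $\xi\in\mathcal L$. For large $\lambda$, let $Y_\lambda$ solve on $[0,1]$*
$$dY_\lambda=\big(F(s,Y_\lambda)+R_\lambda(s,Y_\lambda)\big)ds+\sigma_\lambda\,dW^\lambda,\qquad Y_\lambda(0)=\xi,$$
*where $W^\lambda$ is a Brownian motion. Suppose that:*

- *$R_\lambda(s,\cdot)$ is a polynomial of degree at most $d$, and its coefficients and $\sigma_\lambda$ are $O(\lambda^{-1/2})$, uniformly in $s$;*
- *$F(s,y)$ is affine in $y$ with bounded coefficients, or equals $cy_1^de_2$ in some basis;*
- *$\|Y_\lambda(1)\|_p\le C_p\lambda^2$ for every $p$.*

*Then $Y_\lambda(1)\to y(1)$ in $\mathcal L$, where $\dot y=F(s,y)$ and $y(0)=\xi$.*

*Proof.* Let $\kappa=1/(8d^2)$ and $E_\lambda=\{|\xi|+\sup_{[0,1]}|W^\lambda|\le\lambda^\kappa\}$. On this event $|y|\le C\lambda^{\kappa d}$. As long as $|Y_\lambda-y|\le1$, the integrated remainder and the noise are $O(\lambda^{-3/8})$.

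In the affine case, apply Gronwall's lemma. In the other case, estimate the first coordinate and insert the estimate in the second. Both give $|Y_\lambda-y|\le C\lambda^{-1/4}$, so the bound persists on $[0,1]$ for large $\lambda$.

Finally, $\mathbb P(E_\lambda^c)$ decays faster than any power of $\lambda$. By the third hypothesis and the Cauchy–Schwarz inequality, the contribution of $E_\lambda^c$ tends to zero in every $L^p$. ∎

In each application below, the third hypothesis follows directly from (2). Define
$$\mathfrak w=\{M\in\mathbb R^{n\times n}: e^{tM}\in\mathcal G\text{ for all }t\ge0\}.$$
By Lemma 4(a) and Trotter's formula, $\mathfrak w$ is a closed convex cone. The set $\mathfrak w\cap(-\mathfrak w)$ is the Lie algebra of the closed group $\{g\in GL_n(\mathbb R):g,g^{-1}\in\mathcal G\}$.

**Lemma 9.** *Under (A1) and (A2), all translations belong to $\mathcal G$, and $Df_d(b)\in\mathfrak w$ for all $b$.*

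*Proof.* By Lemma 8, the input $\lambda u$ applied for a time $1/\lambda$ realizes the translation by $Bu$ in the limit.

Suppose that translations by $V_k$ are in $\mathcal G$, and let $b\in V_k$ and $c>0$. Translate by $\lambda b$, wait for a time $\tau=c\lambda^{-d}$, and translate back. The rescaled drift is $\tau f(\lambda b+y)=cf_d(b)+O(1/\lambda)$, and the noise matrix is $\sqrt\tau\,\sigma$. Lemmas 8 and 4(b) give the translation by $cf_d(b)$. Compositions and limits give the translations by $V_{k+1}$, and (A2) gives all of them.

Now fix any $b$, and let $\varphi_s$ be the flow of $f_d$, which exists for $s\ge0$. The solution of $\dot z_\lambda=\lambda^{-d}f(\lambda z_\lambda)$ with $z_\lambda(0)=b$ equals $\varphi_s(b)+O(1/\lambda)$ on $[0,1]$. Start the uncontrolled system from $\xi+\lambda b$, and put $\tau=\lambda^{1-d}$ and $Y_\lambda(s)=X(\tau s)-\lambda z_\lambda(s)$. Its noise matrix is $O(\lambda^{-1/2})$, and its drift is
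$$\tau\big(f(\lambda z_\lambda+y)-f(\lambda z_\lambda)\big)=Df_d(\varphi_s(b))\,y+O(1/\lambda).$$
Hence $D\varphi_1(b)\in\mathcal G$. By homogeneity, $D\varphi_t(b)=D\varphi_1(t^{1/(d-1)}b)\in\mathcal G$ for $t>0$. Finally, $(D\varphi_{t/k}(b))^k\to e^{tDf_d(b)}$. ∎

We need one consequence of the classification of irreducible Lie algebras with nonzero first prolongation.

**Theorem 10** (Cartan, Kobayashi–Nagano [14]; see also [15]). *Let $\mathfrak g\subset\mathfrak{sl}_n(\mathbb C)$ be a complex Lie algebra acting irreducibly on $\mathbb C^n$. Suppose there is a nonzero symmetric bilinear map $S:\mathbb C^n\times\mathbb C^n\to\mathbb C^n$ with $S(u,\cdot)\in\mathfrak g$ for all $u$. Then $\mathfrak g$ is $\mathfrak{sl}_n(\mathbb C)$ or the symplectic algebra of a nondegenerate alternating form.*

**Lemma 11.** *Let Assumption 1 hold and $\operatorname{div}f_d=0$. Then $\mathcal G$ contains $SL_n(\mathbb R)$, or the group $Sp(\omega)$ of a symplectic form $\omega$ such that all $Df_d(b)$ lie in $\mathfrak{sp}(\omega)$.*

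*Proof.* Since $x\cdot f_d\le0$, the divergence theorem on balls gives $x\cdot f_d=0$. Thus the flow of $f_d$ preserves the law of a standard Gaussian vector $\chi$. Let $M=\mathbb E\,Df_d(\chi)\in\mathfrak w$. Gaussian integration by parts gives
$$M_{ij}+M_{ji}=\mathbb E\big[(f_d\cdot\nabla(x_ix_j))(\chi)\big]=0 .$$
The closure of $\{e^{tM}:t\ge0\}$ is then a compact group, so $-M\in\mathfrak w$.

Consider a linear functional that is nonnegative on $\mathfrak w$. Its value at $Df_d(\chi)$ is nonnegative and has mean zero, so it vanishes at every $Df_d(b)$. By separation, $-Df_d(b)\in\mathfrak w$ (compare [7, Lemma 1]). Therefore $\mathfrak w$ contains the Lie algebra $\mathfrak h\subset\mathfrak{sl}_n(\mathbb R)$ generated by the $Df_d(b)$.

By (A3), $\mathfrak h$ is irreducible. If its complexification were reducible, $\mathfrak h$ would commute with a complex structure on $\mathbb R^n$. The maps $\varphi_t$ would then be entire and norm-preserving, hence linear by Liouville's theorem. This contradicts $d\ge2$.

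Theorem 10 now applies with $S=D^2f_d(b)$ for a suitable $b$. In the first case, $\mathfrak h=\mathfrak{sl}_n(\mathbb R)$ by dimension. In the second, the real or imaginary part of the invariant form is a nonzero invariant real form $\omega$. It is nondegenerate by irreducibility, and $\mathfrak h=\mathfrak{sp}(\omega)$ by dimension. Both groups are connected, so they are generated by exponentials. ∎

### B. Volume-preserving maps

Partition $\mathbb R^n$ into the standard half-open cubes of side $1/k$, for some integer $k$. A *cube permutation* moves finitely many of these cubes by translations, according to an even permutation, and fixes all other points.

**Theorem 12.** *Let Assumption 1 hold and $\operatorname{div}f_d=0$. Then $\mathcal H$ contains $SL_n(\mathbb R)$ and all cube permutations.*

*Proof. Step 1: one nonlinear shear.* In the first case of Lemma 11, choose $e_1$ with $e_2:=f_d(e_1)\ne0$. These vectors are orthogonal, and we complete them to a basis.

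In the symplectic case, the function $\omega(x,f_d(x))$ has differential $(d+1)\,\omega(\cdot,f_d(x))$, so it is nonzero at some $e_1$. Put $e_2=f_d(e_1)$, and complete the basis inside the $\omega$-orthogonal complement of $e_1,e_2$.

In both cases, $\mathcal G$ contains $SL_2(\mathbb R)$ acting on the first two coordinates. Let
$$g=\operatorname{diag}(\lambda,\lambda^{-1},1,\dots,1),\qquad \tau=c\lambda^{-d-1},\qquad Y_\lambda(s)=g^{-1}\Phi_{0,\tau s}\,g\xi,$$
with $c>0$. The drift and noise matrix of $Y_\lambda$ are
$$\tau g^{-1}f(gy)=cy_1^de_2+O(1/\lambda),\qquad \sqrt\tau\,g^{-1}\sigma=O(\lambda^{(1-d)/2}).$$
The noise vanishes in the limit because $d\ge2$. Write $S[p](x)=x+p(x_1)e_2$. Lemmas 8 and 4(b) show that $S[cx_1^d]\in\mathcal G$ for $c>0$.

*Step 2: polynomial shears.* The polynomials $p$ with $S[p]\in\mathcal G$ include the affine ones. They are stable under sums, shifts of the argument, and limits of bounded degree. As $t\to+\infty$,
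$$ct^{2-d}\big((x_1+t)^d-t^d-dt^{d-1}x_1\big)\longrightarrow c\tbinom d2x_1^2 .$$
Conjugation by $-I\in SL_2(\mathbb R)$ changes the sign of this shear. So $S[cx_1^2]\in\mathcal G$ for all real $c$.

Suppose that $S[cx_1^k]\in\mathcal G$ for all real $c$. Conjugation by a quarter turn puts $J_\lambda(x)=x+c\lambda^{-k-1}x_2^ke_1$ in $\mathcal G$. The first two components of $S[-\lambda x_1^2]\circ J_\lambda\circ S[\lambda x_1^2]$ are
$$x_1'=x_1+c\lambda^{-1}x_1^{2k}+O(\lambda^{-2}),$$
$$x_2'=x_2+\lambda\big(x_1^2-(x_1')^2\big)=x_2-2cx_1^{2k+1}+O(\lambda^{-1}).$$
We thus obtain monomials of arbitrarily high degree with both signs. Finite differences give all lower degrees, so $S[p]\in\mathcal G$ for every polynomial $p$.

*Step 3: bounded shears.* Polynomials are dense in $L^p(\mu)$, $p<\infty$, when $\mu$ is light-tailed. Indeed, if $\phi\in L^{p'}(\mu)$ annihilates them, the Fourier transform of $\phi\mu$ is analytic in a strip and flat at zero. By Lemma 4(a), $S[\phi]\in\mathcal H$ for every bounded Borel function $\phi$. A quarter turn gives the same statement with the two coordinates exchanged.

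*Step 4: the group $SL_n(\mathbb R)$.* Only the symplectic case needs an argument. Take a square grid in the $(x_1,x_2)$ plane. By Step 3, we can shift any one row or column by one square, in either direction. A row and a column share exactly one square, so the commutator of their shifts is a 3-cycle on this square and two of its neighbors. These 3-cycles generate all finitely supported even permutations of the squares.

The mirror permutation of the squares of side $1/k$ in $[-k,k)^2$ is even. Letting $k\to\infty$ puts the reflection $x\mapsto x-2x_1e_1$ in $\mathcal H$.

The group $Sp(\omega)$ is transitive on pairs of vectors with a given nonzero pairing. Conjugation therefore gives every reflection $I-2w\ell$, where $w$ is a vector and $\ell$ is a linear form with $\ell(w)=1$. The products
$$(I-2w\ell)(I-2w\ell')=I+2w(\ell'-\ell)$$
include all transvections, and these generate $SL_n(\mathbb R)$.

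*Step 5: cubes.* Return to the standard basis. Conjugating Step 3 by $SL_n(\mathbb R)$ gives all maps $x\mapsto x+\phi(\ell(x))w$ with $\phi$ bounded and $\ell(w)=0$. By composition, we can add to $x_i$ any trigonometric polynomial of the other coordinates. These are dense in $L^p$ of any finite measure, so we can add any bounded Borel function of the other coordinates.

In particular, we can shift a single row of cubes parallel to any axis. The commutator argument of Step 4 now gives all cube permutations. ∎

### C. Replacing the drift

The next result takes the place of the Artstein transform. It makes the plant behave like a linear one with scalar drift, without any observation of the state.

**Lemma 13.** *Let Assumption 1 hold and $\operatorname{div}f\equiv na$. Let $h\le s<t\le T$, and let $\xi$ be light-tailed and $\mathcal F_s$-measurable. Then $(s,\xi)\leadsto(t,Z(t))$, where*
$$dZ=aZ\,dr+\sigma\,dW,\qquad Z(s)=\xi .$$

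*Proof.* Fix an integer $R\ge3$, and put $\tau=(t-s)/N$ and $t_k=s+k\tau$. For large $N$, the time-$\tau$ flow $\psi$ of the divergence-free field $ax-f(x)$ is defined on the ball of radius $R+1$ and moves its points by at most $1$.

We approximate $\psi$ by Lax's argument [16]. Take a fine grid. The image under $\psi$ of any $j$ cubes meeting $\{|x|\le R\}$ meets at least $j$ cubes, since $\psi$ preserves volume. Hall's marriage theorem assigns to each such cube $Q$ a distinct cube meeting $\psi(Q)$. Extend this assignment to an even permutation $\Pi$ of the cubes in $[-3R,3R)^n$. If the grid is fine enough, $|\Pi-\psi|\le\tau^2$ on $\{|x|\le R\}$.

Define $X_0=\xi$ and $X_{k+1}=\Phi_{t_k,t_{k+1}}\Pi(X_k)$. All these variables are light-tailed. By Theorem 12 and Lemma 4, $(s,\xi)\leadsto(t,X_N)$.

For almost every noise path, as long as $|X_k|\le R$,
$$X_{k+1}=X_k+a\tau X_k+\sigma(W_{t_{k+1}}-W_{t_k})+o(\tau),$$
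uniformly in $k$, by uniform continuity of the path. The sequence $Z(t_k)$ satisfies the same recursion. The discrete Gronwall lemma gives $X_N\to Z(t)$ almost surely on $\Omega_R=\{\sup_{[s,t]}|Z|\le R-1\}$.

The map $\Pi$ preserves the box and fixes its complement. Applying (2) to the concatenated path, from the last time at which $\Pi$ moves the state (or from $s$ if it never does), gives $\|X_N\|_p\le C_pR$. The constant does not depend on $N$ or $R$. Hence
$$\limsup_{N\to\infty}\|X_N-Z(t)\|_p\le C_p'\,R\;\mathbb P(\Omega_R^c)^{1/(2p)} .$$
This tends to zero as $R\to\infty$, because $\sup|Z|$ has all moments. Lemma 4(d) concludes the proof. ∎

## V. Covariance steering: closed-loop controls

### A. Shaping the terminal law

The following lemma is a Wasserstein version of Ryff's description of majorization by rearrangements [17].

**Lemma 14.** *Let $\Gamma$ be invertible, and let $\mu\in\mathcal P_2$ satisfy $\mu\prec\gamma$. Then $\mu$ is a $\mathcal W_2$-limit of images of $\gamma$ under cube permutations.*

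*Proof.* Let $\Lambda=[-R,R)^n$, with $R$ an integer. For $E\subset\Lambda$, let $E^*$ be the superlevel set of the density of $\gamma$ having the volume of $E$. There is an integer $c\geq1$, independent of $R$, such that $E^*\subset c\Lambda$.

Fix $\varepsilon\in(0,1)$. Divide $c\Lambda$ into grid cubes $Q_i$ of side $\ell$, so small that on each the minimum of this density is at least $1-\varepsilon$ times its maximum. Put
$$\alpha_i=(1-\varepsilon)\mu(Q_i\cap\Lambda),\qquad \beta_i=\gamma(Q_i).$$
Let $\bar\gamma$ spread the mass $\beta_i$ uniformly on each $Q_i$. If $E$ is the part in $\Lambda$ of a union of $k$ cubes, then
$$(1-\varepsilon)\mu(E)\le(1-\varepsilon)\gamma(E^*)\le\bar\gamma(E^*),$$
and the last term is at most the sum of the $k$ largest $\beta_i$.

So $\alpha$ is weakly submajorized by $\beta$. Equivalently, $\alpha\le P\beta$ for a doubly stochastic matrix $P$ [18]. By Birkhoff's theorem, for a large integer $L$ we may take $P$ with entries in $L^{-n}\mathbb Z$, at the price of having only $(1-\varepsilon)\alpha\le P\beta$.

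Divide each cube into $L^n$ subcubes, and send $L^nP_{ij}$ subcubes of $Q_j$ into $Q_i$. A swap inside one cube corrects the parity if needed. The image $\nu$ of $\gamma$ satisfies $\nu(Q_i)\ge(1-\varepsilon)^3\mu(Q_i\cap\Lambda)$.

Couple $(1-\varepsilon)^3\mu|_\Lambda$ to a part of $\nu$ within each cube, and couple the remainders arbitrarily. Then
$$\mathcal W_2(\mu,\nu)^2\le n\ell^2+6\varepsilon\int|x|^2d\mu+2\int_{\Lambda^c}|x|^2d(\mu+\gamma)+2nc^2R^2\big(3\varepsilon+\mu(\Lambda^c)\big).$$
Choose $R$ large, then $\varepsilon$ small, then $\ell$ small. ∎

Put $\delta=(T-2h)/2$. Call $\mu\in\mathcal P_2$ *attainable* if, for every $\varepsilon>0$, there are a bounded $U\in\mathcal U$ vanishing on $[0,\delta]$ and a random vector $Y$ independent of $\mathcal F_\delta$ such that
$$\|X(T)-Y\|_2+\mathcal W_2(\operatorname{Law}Y,\mu)<\varepsilon .$$

**Lemma 15.** *Let $O\subset\mathbb R^n\times\mathcal S_n^{++}$ be open, and suppose that $\mathcal N(m,\Sigma)$ is attainable for all $(m,\Sigma)\in O$. Then every pair in $O$ is exactly the mean and covariance of $X(T)$ for some bounded control.*

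*Proof.* Use the first and second moments as coordinates on $O$. Place the target in the interior of a nondegenerate simplex with vertices $p_j\in O$. Choose $U_j$ and $Y_j$ for each vertex, with accuracy $\varepsilon$.

Let $\zeta$ be a uniform variable on $[0,1)$ that is a function of $W_\delta$. For barycentric weights $\alpha$, split $[0,1)$ into consecutive intervals of lengths $\alpha_j$, and use $U_j$ when $\zeta$ lies in the $j$th interval. This control is admissible, since all the $U_j$ vanish on $[0,\delta]$.

Its terminal moments depend continuously on $\alpha$. Since each $Y_j$ is independent of $\zeta$, they converge to $\sum_j\alpha_jp_j$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, Brouwer's theorem gives weights that hit the target exactly. ∎

### B. The reachable set

**Theorem 16** (Controllability of delayed polynomial SDEs). *Let Assumption 1 hold and $\operatorname{div}f\equiv na$.*

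(i) *Let $X_T\in\mathbb R^n$ and $\Sigma_T\in\mathcal S_n^{++}$. There is $U\in\mathcal U$ with $\mathbb EX(T)=X_T$ and $\Sigma_X(T)=\Sigma_T$ if and only if*
$$\det\Sigma_T>\theta^n\det\Gamma . \tag{5}$$
*The control can then be chosen bounded.*

(ii) *The $\mathcal W_2$-closure of the set of laws of $X(T)$ is $\{\mu\in\mathcal P_2:\mu\prec\gamma\}$ if $\Gamma$ is invertible, and all of $\mathcal P_2$ otherwise.*

*Proof.* Necessity follows from Lemmas 6 and 7. We show that every law $\mu$ listed in (ii) is attainable. Fix $\varepsilon>0$, and choose $F\in\mathcal H$ and a finitely valued random vector $q$ as follows.

- If $\Gamma$ is invertible, let $q=0$. By Lemma 14, choose a cube permutation $F$ with $\mathcal W_2(F_\#\gamma,\mu)<\varepsilon$.
- If $\Gamma$ is singular, choose $F\in SL_n(\mathbb R)$ contracting $\operatorname{Im}\Gamma$ so strongly that $\|F\|_{L^2(\gamma)}<\varepsilon$. Let $q$ be a function of $W_{\delta+h}-W_\delta$ whose law is within $\varepsilon$ of $\mu$.

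For $0<\eta<\delta$, set $s=T-h-\eta$, so that $s>\delta+h$. Define
$$G=\int_s^{s+h}e^{a(s+h-r)}\sigma\,dW_r,\qquad Y=F(G)+q .$$
The vector $G$ has law $\gamma$ and is independent of $\mathcal F_s$. Thus $Y$ is independent of $\mathcal F_\delta$. Its law does not depend on $\eta$ and is within $2\varepsilon$ of $\mu$. Fix $\eta$ so small that $\|\Phi_{T-\eta,T}Y-Y\|_2<\varepsilon$.

Use zero input until time $s$, and put $\xi=X(s)$. By Lemma 13,
$$(s,\xi)\leadsto(T-\eta,Z),\qquad Z=e^{ah}\xi+G .$$
From time $T-\eta=s+h$ on, the input may depend on $\mathcal F_s$. Take finitely valued $\mathcal F_s$-measurable vectors $\xi_k\to e^{ah}\xi$ in $\mathcal L$. Every map $x\mapsto F(x-c)+c'$ belongs to $\mathcal H$. Partitioning according to the values of $(\xi_k,q)$, Lemma 4(c) and (d) give
$$(T-\eta,Z)\leadsto\big(T,\ \Phi_{T-\eta,T}(F(Z-\xi_k)+q)\big).$$
The map $F$ has linear growth and is continuous $\gamma$-almost everywhere, so $F(Z-\xi_k)\to F(G)$ in $\mathcal L$. Hence $(s,\xi)\leadsto(T,\Phi_{T-\eta,T}Y)$. The corresponding controls vanish on $[0,\delta]$, so $\mu$ is attainable. This proves (ii).

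If $\Gamma$ is invertible and (5) holds, then $\mathcal N(X_T,\Sigma_T)\prec\gamma$, because this law is the image of $\gamma$ under an affine map that expands volume. So, for any $\Gamma$, all Gaussians in the open set defined by (5) are attainable. Lemma 15 gives (i). ∎

The irreducibility condition cannot be omitted.

**Proposition 17.** *Let $f=f_d$ be homogeneous and divergence-free, and let $\Gamma$ be invertible. Suppose that Assumption 1 holds, except possibly for (A3). Then conclusion (i) of Theorem 16 holds if and only if (A3) holds.*

*Proof.* Suppose that $E$ is a nontrivial invariant subspace. In coordinates $(y,z)\in E^\perp\times E$, we have $f=(f^1(y),f^2(y,z))$. As in Lemma 11, $x\cdot f=0$. Taking $z=0$ gives $y\cdot f^1=0$, and therefore $z\cdot f^2=0$.

For fixed $y$, the function $\operatorname{div}_zf^2=-\operatorname{div}f^1(y)$ is constant in $z$ and integrates to zero over centered balls. Hence $\operatorname{div}f^1=0$. Lemma 6 applied to $y$ gives a positive lower bound on the determinant of its covariance. Condition (5) allows this block to be arbitrarily small, so (5) is not sufficient. ∎

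### C. Drifts with no threshold

**Theorem 18.** *Suppose that Assumption 1 holds, except possibly for (A3), and that one of the following conditions is satisfied:*

(a) *$x\cdot f_d(x)<0$ for all $x\ne0$;*

(b) *$d$ is even, (A3) holds, and $\operatorname{div}f_d\not\equiv0$.*

*Then, for any $\sigma$, every pair in $\mathbb R^n\times\mathcal S_n^{++}$ is exactly reachable, and the laws of $X(T)$ are dense in $\mathcal P_2$.*

*Proof.* We first find a Hurwitz matrix in $\mathfrak w$.

In case (a), let $\mathcal K=\{P\succeq0:\operatorname{tr}P=1\}$. For $P\in\mathcal K$, take $\chi\sim\mathcal N(0,P)$ and set $M(P)=\mathbb E\,Df_d(\chi)\in\mathfrak w$. Gaussian integration by parts gives
$$c(P):=-\tfrac2n\operatorname{tr}(M(P)P)=-\tfrac2n\,\mathbb E[\chi\cdot f_d(\chi)]>0 .$$
The matrix $V(P)=M(P)P+PM(P)^T+c(P)I$ has trace zero and is positive definite on $\ker P$. So $P+tV(P)\in\mathcal K$ for small $t>0$.

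By Brouwer's theorem, some $P$ is the Euclidean projection of $P+V(P)$ onto $\mathcal K$. Then $\operatorname{tr}(V(P)(P'-P))\le0$ for all $P'\in\mathcal K$. Taking $P'=P+tV(P)$ gives $V(P)=0$. This Lyapunov equation shows that $M(P)$ is Hurwitz.

In case (b), $Df_d(-b)=-Df_d(b)$, so $\mathfrak w$ contains the Lie algebra generated by the Jacobians. An irreducible matrix Lie algebra is the sum of a semisimple algebra and its center [19]. Ours contains an element of nonzero trace, so it has a central element $M$ of negative trace. By irreducibility, the minimal polynomial of $M$ is irreducible over $\mathbb R$. All eigenvalues of $M$ thus have the same real part, which is negative.

In both cases $e^{tM}\to0$, so all constant maps belong to $\mathcal G$. Given $\mu$, choose $q$ as in the singular case of Theorem 16. For $0<\eta<\delta$, Lemma 4 gives $(T-\eta,X(T-\eta))\leadsto(T,\Phi_{T-\eta,T}q)$, with zero input before $T-\eta$. Taking $\eta$ small shows that $\mu$ is attainable. Lemma 15 concludes the proof. ∎

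For quadratic $f$, the divergence is constant exactly when $\operatorname{div}f_2=0$. Hence a quadratic system satisfying Assumption 1 has a covariance threshold if and only if its divergence is constant and its noise is nondegenerate. In that case the threshold is (5).

## VI. Examples

### A. Small perturbations of a linear system

Take any $A$ and any $B\ne0$, with $n\ge2$ and $T>2h$. Choose orthonormal coordinates with $e_1\in\operatorname{Im}B$, and let
$$f(x)=Ax+\varepsilon N(x),\qquad N(x)=\sum_{i=1}^{n-1}(x_i^2+x_{i+1}^2)(x_ie_{i+1}-x_{i+1}e_i),\qquad\varepsilon\ne0 .$$
Since $x\cdot N=0$ and $\operatorname{div}N=0$, condition (A1) holds and $a=\operatorname{tr}A/n$. With $e_0=e_{n+1}=0$, we have $N(\pm e_i)=\pm(e_{i+1}-e_{i-1})$, which gives (A2).

Let $E_{ij}$ denote the matrix units. The coefficient of $x_ix_{i+1}$ in $DN(x)$ is $2(E_{i+1,i+1}-E_{ii})$, so every invariant subspace is a coordinate subspace. The identity $DN(e_i)e_i=3(e_{i+1}-e_{i-1})$ then gives (A3). Thus (5) describes the reachable positive definite covariances for every $\varepsilon\ne0$.

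For invertible $\Gamma$, Minkowski's determinant inequality gives $\det\Sigma_{\min}\ge\theta^n\det\Gamma$, with equality only if $A\Gamma+\Gamma A^T=2a\Gamma$. In every other case, the perturbed system reaches covariances strictly below $\Sigma_{\min}$ in all directions.

For instance, take
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=e_1,\qquad\Gamma=I.$$
The linear system has variance at least $(e^{2h}-1)/2$ in its unstable direction. The perturbed system reaches $cI$ for every $c>h$. With a scalar Brownian motion, as in [2], the perturbation removes the threshold altogether.

### B. A rigid body with two torques

Consider a rigid body with three distinct moments of inertia. In coordinates where the kinetic energy is $|x|^2/2$, Euler's equations have quadratic part
$$f_2(x)=(\alpha_1x_2x_3,\ \alpha_2x_3x_1,\ \alpha_3x_1x_2),\qquad \alpha_1+\alpha_2+\alpha_3=0,\quad\alpha_i\ne0 .$$
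Add any linear term $Ax$, and apply torques about the first two principal axes. Condition (A1) holds and the divergence equals $\operatorname{tr}A$. The identity $f_2(e_1\pm e_2)=\pm\alpha_3e_3$ gives (A2). For $i\ne j$, the product $Df_2(e_i)Df_2(e_j)$ is a nonzero multiple of $E_{ji}$, which gives (A3).

For $T>2h$, Theorem 16 therefore applies. Without damping, the criterion reads $\det\Sigma_T>h^3\det\Gamma$.

## VII. Conclusion

For polynomial systems of constant divergence satisfying Assumption 1, we determined the reachable means and positive definite covariances, and the closure of the reachable laws. Open-loop inputs can reshape the uncertainty created during the delay, but they cannot reduce its volume. The matrix threshold of the linear theory is accordingly replaced by a number that depends only on the dimension, the delay, the divergence and $\det\Gamma$.

Several questions remain open. Our inputs are large and oscillatory, and we have not estimated their energy. Its growth as the nonlinearity tends to zero would indicate when the linear threshold is still the practical one. We have not described the reachable set for reducible leading parts, such as that of the Lorenz-63 system, or for horizons $T\le2h$. In degree at least three, drifts of nonconstant divergence outside Theorem 18 are also not covered.
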